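# On the limits of simultaneous local and global adaptation in wavelet estimation of a derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimating a derivative of integer order $\gamma\ge0$ in periodic white noise. We ask when one estimator can attain both the minimax rate in integrated risk and, uniformly over the points, the adaptive pointwise rate. The block thresholding estimator proposed for this purpose does not do so: for a first derivative, its maximal risk over a pointwise Hölder class of order $\alpha\le1$ has exact order $(n^{-1}\log^3n)^{2\alpha/(2\alpha+3)}$. For $\gamma\ge1$ no other choice of block length or threshold achieves both goals. We determine the loss for two broad families of rules and show that two block lengths remove it.

We also find the limit for arbitrary estimators. Let the wavelet coefficients $u$ positions away from the point exceed the Hölder bound by a factor $e^{\omega(u)}$. Local adaptation over these classes is compatible with the minimax rate on Besov classes with $p\ge2$ if and only if $\omega(u)=O(u)$. It is compatible with the minimax rate on all Besov classes of the dense regime if and only if $\omega(u)=O(u^\varepsilon)$ for every $\varepsilon>0$. When $\omega$ is a power we obtain the exact order of the loss, except in one boundary case.

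*MSC:* primary 62G07; secondary 62G20, 62C20

*Keywords:* Block thresholding; Derivative; Local adaptation; Lower bounds; Two-microlocal classes; Wavelets

## 1. Introduction

An adaptive estimator of a curve is usually asked to be accurate overall, and to be accurate at each point where the curve happens to be smooth. Suppose that on the circle of length one we observe

$$
dY(t)=g(t)\,dt+n^{-1/2}\,dW(t) \tag{1}
$$

and wish to recover $f=g^{(\gamma)}\in L_2$, where $\gamma\ge0$ is an integer. Put

$$
\kappa=\gamma+\tfrac12,\qquad \rho(\alpha)=\frac{\alpha}{\alpha+\kappa}=\frac{2\alpha}{1+2\alpha+2\gamma}.
$$

For smoothness $\alpha$ the benchmark in integrated risk is $n^{-\rho(\alpha)}$ (Donoho, 1995). At a point, with $\alpha$ unknown, it is $(n^{-1}\log n)^{\rho(\alpha)}$. See Lepski (1990), Brown and Low (1996) and Goldenshluger (1999).

Term-by-term thresholding in the vaguelet–wavelet decomposition (VWD) of Abramovich and Silverman (1998) misses the first benchmark by a logarithmic factor. For $\gamma=0$, Cai (1999) met both benchmarks over Besov classes with $p\ge2$ by shrinking blocks of $\log n$ coefficients. Cai (2002) carried the method to inverse problems. Theorem 4 of that paper states the pointwise benchmark for a first derivative, over classes that impose the Hölder condition at the one point of interest. Its proof is written for uniform Hölder classes.

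Later work extended block thresholding of derivatives to other models (Navarro et al., 2013), and Johnstone and Paul (2014) obtained exact global rates in inverse problems for $p<2$ as well. The closest lower bounds concern $\gamma=0$. Cai (2008) showed that exact global adaptation requires pooling about $\log n$ coefficients. Cai and Low (2005) studied risk over shrinking neighborhoods. Cai et al. (2007) found a conflict between the global and pointwise minimax rates over a fixed Besov class. These results do not say what it costs globally to retain the *adaptive* pointwise rate when the function is rough near the point.

This is the question we study. Pooling lets rough behavior next to a point switch on coefficients at the point that contain only noise. Over pointwise Hölder classes the resulting variance is just tolerable when $\gamma=0$. Differentiation makes it too large, and Theorem 4 of Cai (2002) is false as stated for $0<\alpha\le1$ and $3/2<\alpha\le2$.

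Section 2 introduces local classes that range from uniform Hölder classes to classes constraining only the wavelets that cover the point. Section 3 describes rules with one block length, and then an estimator that consults blocks of every length. Section 4 gives a lower bound on the global risk of every locally adaptive estimator, with no restriction on how it pools information, together with an upper bound for the new estimator. The two bounds identify the local classes over which adaptation has no global cost.

Section 5 returns to pointwise Hölder classes. We find the exact local risk of block thresholding. For $\gamma\ge1$ and smoothness ranging over an interval in $(0,1)$, we then show that locally adaptive block shrinkage loses a power of $\log n$ globally, and that a much larger family of rules loses a power of $\log\log n$. Both powers are sharp. Section 6 has some further remarks, and the proofs are in Section 7.

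## 2. VWD and smoothness classes

### 2.1. VWD

Let $\phi,\psi\in C^r$ be orthonormal father and mother wavelets supported in $[0,N]$, with $\psi$ orthogonal to polynomials of degree at most $r$. We assume $r\ge\gamma+2$. We use the periodized basis from a level $j_0$ with $2^{j_0}>2N$. Thus $\psi_{jk}$, $0\le k<2^j$, is supported in the arc $I_{jk}=[k2^{-j},(k+N)2^{-j}]$. Write

$$
\theta_{jk}=\langle g,\psi_{jk}\rangle,\qquad \mu_{jk}=\sqrt n\,\theta_{jk},\qquad x_{jk}=\sqrt n\int\psi_{jk}\,dY=\mu_{jk}+z_{jk}.
$$

The $z_{jk}$ are independent $N(0,1)$ variables. A subscript $j$, or a set of indices, denotes the corresponding subvector. A VWD estimator is an almost surely finite sum

$$
\hat f=\sum_k\Big(\int\phi_{j_0k}\,dY\Big)\phi_{j_0k}^{(\gamma)}+n^{-1/2}\sum_{j\ge j_0}\sum_k\hat\mu_{jk}\psi_{jk}^{(\gamma)}. \tag{2}
$$

The wavelet characterization of Sobolev norms (Meyer, 1992) gives

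$$
E\|\hat f-f\|_2^2\le Cn^{-1}\Big(1+\sum_j2^{2j\gamma}E\|\hat\mu_j-\mu_j\|^2\Big). \tag{3}
$$

In the other direction, the $\gamma$-fold primitive $\Psi$ of $\psi$ is supported in $[0,N]$, and $\mu_{jk}=(-1)^\gamma\sqrt n\,2^{-j\gamma}\langle f,\Psi_{jk}\rangle$. For any estimator $\hat f$, jointly measurable and square integrable in $t$, define $\hat\mu_{jk}$ by the same formula. This agrees with (2) for VWD estimators. The Cauchy–Schwarz inequality on $I_{jk}$ yields

$$
2^{-j}\sum_kE(\hat\mu_{jk}-\mu_{jk})^2\le Cn2^{-2j\kappa}\,E\|\hat f-f\|_2^2, \tag{4}
$$

$$
E(\hat\mu_{jk}-\mu_{jk})^2\le Cn2^{-2j\kappa}\sup_{t\in I_{jk}}E(\hat f(t)-f(t))^2. \tag{5}
$$

### 2.2. Global and local classes

Throughout, $0<\alpha,\beta<r-\gamma$, $1\le p,q\le\infty$, $M>0$ and $0<\delta<1/2$.

The Besov class $B^\beta_{p,q}(M)$ consists of the $f$ for which the sequence $(2^{j(\beta+\kappa-1/p)}\|\theta_j\|_p)_j$ has $\ell_q$ norm at most $M$. Bounding the coarse coefficients as well would change none of our results. Let $R(\hat f,B)=\sup_{f\in B}E\|\hat f-f\|_2^2$, and put

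$$
\tau=1-\frac{1+2\gamma}{\beta}\Big(\frac1p-\frac12\Big)_+ .
$$

The class is *dense* if $\tau>0$, which includes all $p\ge2$. On dense classes the minimax rate is $n^{-\rho(\beta)}$.

Let $\lfloor\alpha\rfloor$ be the largest integer strictly below $\alpha$, and let $\alpha'=\alpha-\lfloor\alpha\rfloor$. The pointwise Hölder class of Cai (2002) is

$$
\Lambda^\alpha(M,t,\delta)=\{f:\ |f^{(\lfloor\alpha\rfloor)}(s)-f^{(\lfloor\alpha\rfloor)}(t)|\le M|s-t|^{\alpha'}\ \text{ for }|s-t|<\delta\}.
$$

More generally, let $\omega:[0,\infty)\to[0,\infty]$ be nondecreasing with $\omega(0)=0$. Define $\mathcal C^\alpha_\omega(M,t,\delta)$ as the class of $f$ that are continuous at $t$ and satisfy

$$
|\theta_{jk}|\le M2^{-j(\alpha+\kappa)}\exp\{\omega(2^j\operatorname{dist}(t,I_{jk}))\}\quad\text{whenever }I_{jk}\subset(t-\delta,t+\delta). \tag{6}
$$

The choice $\omega=0$ corresponds to uniform smoothness near $t$. Multiples of $\log(1+u)$ give the conditions that describe Bony's two-microlocal spaces (Jaffard, 1991). Integrating by parts $\gamma+\lfloor\alpha\rfloor$ times, and subtracting the constant $f^{(\lfloor\alpha\rfloor)}(t)$, shows that

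$$
\Lambda^\alpha(M,t,\delta)\subset\mathcal C^\alpha_\omega(CM,t,\delta)\quad\text{with }\omega(u)=\alpha'\log(1+u). \tag{7}
$$

At the other extreme, $\omega(u)=\infty$ for all $u>0$ gives the *cone classes*, which constrain only the wavelets covering $t$.

We call $\hat f_n$ *locally adaptive on* $\mathcal C_\omega$ if, for all $\alpha$, $M$ and $\delta$,

$$
\sup_t\ \sup_{f\in\mathcal C^\alpha_\omega(M,t,\delta)}E(\hat f_n(t)-f(t))^2=O\big((n^{-1}\log n)^{\rho(\alpha)}\big). \tag{8}
$$

Local adaptivity on $\Lambda$ is defined in the same way. A requirement at a single $t$ would have no global consequence, because an estimator can be altered at one point. Term-by-term thresholding at a large multiple of $\sqrt{\log n}$, on the levels $2^j\le n$, is locally adaptive even on the cone classes. This follows at once from Lemma 3 below.

## 3. Thresholding with one and with several block lengths

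### 3.1. Rules with one block length

The estimator $\hat f_n^{\rm B}$ of Cai (2002) discards the levels with $2^j>n$. It cuts the other levels into consecutive blocks $b$ of length $L$, the integer part of $\log n$, with a shorter block at the end if needed. It uses (2) with

$$
\hat\mu_{jk}=(1-\lambda_*L/\|x_b\|^2)_+\,x_{jk},\qquad k\in b, \tag{9}
$$

where $\lambda_*>1$ solves $\lambda_*-\log\lambda_*=3+4\gamma$.

We place this estimator in two larger families of VWD estimators. In both, each $(j,k)$ has a nonrandom set $S_{jk}$ of other indices at level $j$. This set may have any size and shape and may depend on $n$.

* In a *single-pool rule*, $\hat\mu_{jk}$ depends on level $j$ only through $x_{jk}$ and the unordered values $(x_{ji})_{i\in S_{jk}}$.
* In a *block shrinkage rule*, $\hat\mu_{jk}=c_{jk}x_{jk}$, and $c_{jk}$ depends on level $j$ only through the unordered values $(x_{ji})_{i\in S_{jk}\cup\{k\}}$.

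Dependence on the other levels is unrestricted. Block shrinkage rules are single-pool rules. They include (9), its hard-threshold version and the overlapping blocks of Cai and Silverman (2001), with any lengths and thresholds. Single-pool rules also include thresholds chosen from a block or a level by unbiased risk estimation, by empirical Bayes, or by the penalty of Johnstone and Paul (2014).

### 3.2. The estimation procedure

Fix $\omega$ and let $\lambda=176(\gamma+1)$. The estimator $\hat f_n^\omega$ is built in three steps.

1. At each level $j\ge j_0$, form all dyadic blocks $b=\{i\ell,\dots,(i+1)\ell-1\}$ of lengths $\ell=1,2,4,\dots,2^j$. For such a block put
$$
T_b(m)=m\log(e\ell/m)+\min\{\omega(2\ell),j\},\qquad1\le m\le\ell .
$$
2. Call $b$ *quiet* if $\|x_F\|^2\le\lambda T_b(|F|)$ for every nonempty $F\subset b$.
3. Put $\hat\mu_{jk}=0$ if some quiet block contains $k$, and $\hat\mu_{jk}=x_{jk}$ otherwise. Then use (2).

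**Remark 1.** A coefficient survives only if every block around it is significant. Long blocks supply the pooling needed for the global rate, and short blocks protect a smooth point from its neighbors. The term $m\log(e\ell/m)$ is the subset penalty of Birgé and Massart (2001), also used by Johnstone and Paul (2014). Examining nested windows around a point is familiar from Lepski et al. (1997).

**Remark 2.** In step 2 it suffices to check the $m$ largest squared entries of the block for each $m$. The constant $\lambda$ is chosen for convenience in the proofs.

## 4. Asymptotic results

Let $\ell_n$ be the least positive integer with $\omega(\ell_n)\ge\log n$, and put $\ell_n=\infty$ if there is none. Our first result applies to all estimators.

**Theorem 1.** *Suppose $\hat f_n$ is locally adaptive on $\mathcal C_\omega$. Then for every dense class $B=B^\beta_{p,q}(M)$ there is $c>0$ such that, for all large $n$,*

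$$
R(\hat f_n,B)\ge c\,n^{-\rho(\beta)}\max\{1,\ \ell_n^{-\tau}\log n\}^{\rho(\beta)}. \tag{10}
$$

For the upper bound, put $\sigma_\ell=\log(e\ell)+\min\{\omega(2\ell),\log n\}$, where $\ell$ runs over the powers of two.

**Theorem 2.** *The estimator $\hat f_n^\omega$ is locally adaptive on $\mathcal C_\omega$. For every dense class $B=B^\beta_{p,q}(M)$ and all large $n$,*

$$
R(\hat f_n^\omega,B)\le Cn^{-\rho(\beta)}\times
\begin{cases}\sup_\ell(\sigma_\ell/\ell)^{\rho(\beta)},&p\ge2,\\[2pt] \sum_\ell(\sigma_\ell/\ell^\tau)^{\rho(\beta)},&p<2.\end{cases} \tag{11}
$$

Together the theorems locate the point at which local and global adaptation come into conflict. In part (iii), $\vartheta=\infty$ stands for the cone classes.

**Corollary 1.** *Consider the estimators that are locally adaptive on $\mathcal C_\omega$.*

(i) *One of them attains the minimax rate on a given Besov class with $p\ge2$ if and only if $\omega(u)=O(u)$ as $u\to\infty$.*

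(ii) *One of them attains the minimax rate on all dense classes if and only if $\omega(u)=O(u^\varepsilon)$ for every $\varepsilon>0$.*

(iii) *Let $\omega(u)=u^\vartheta$ with $0<\vartheta\le\infty$. Unless $p<2$ and $\vartheta=\tau$, their best rate on a dense class is*

$$
\big\{n^{-1}(\log n)^{(1-\tau/\vartheta)_+}\big\}^{\rho(\beta)}. \tag{12}
$$

*In the excluded case it lies between $n^{-\rho(\beta)}$ and $n^{-\rho(\beta)}\log\log n$.*

*All the upper bounds are attained by $\hat f_n^\omega$, which does not depend on $\beta$, $p$, $q$ or $M$.*

With $\omega(u)=\log^2(1+u)$, a single estimator is rate-optimal on all dense classes and locally adaptive on $\Lambda$ and on every two-microlocal scale. For the cone classes, (12) is $(n^{-1}\log n)^{\rho(\beta)}$. Thus any estimator that is as local as term-by-term thresholding incurs its full logarithmic penalty, however much information it pools.

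**Remark 3.** The proof of Theorem 1 uses only a local rate $n^{-\rho(\beta)-\varepsilon}$ for one $\alpha\in(\beta,\beta+1)$ and some $\varepsilon>0$. This has a consequence for pointwise oracle inequalities. Let $P_m$ be the projection on the wavelet levels below $m$, including the coarse terms. Suppose that, uniformly over $t$ and continuous $f$,

$$
E(\hat f_n(t)-f(t))^2\le n^{o(1)}\inf_j\Big\{\sup_{m\ge j}|(P_mg)^{(\gamma)}(t)-f(t)|^2+n^{-1}2^{2j\kappa}\Big\}.
$$

On a cone class the right side is at most $n^{-\rho(\alpha)+o(1)}$. Hence such an estimator has risk at least $c(n^{-1}\log n)^{\rho(\beta)}$ on every dense class.

## 5. Estimating a derivative

By (7) and Corollary 1, local adaptivity on $\Lambda$ need not cost anything globally. We now show that for $\gamma\ge1$ it does have a cost for the rules of Section 3.1.

### 5.1. The local risk of block thresholding

**Theorem 3.** *For every fixed $t\in(0,1)$, the estimator (9) satisfies*

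$$
\sup_{f\in\Lambda^\alpha(M,t,\delta)}E(\hat f_n^{\rm B}(t)-f(t))^2\asymp\{n^{-1}(\log n)^{\nu}\}^{\rho(\alpha)},\qquad \nu=\max\Big\{1,\frac{(1+2\gamma)\alpha'}{\alpha}\Big\}. \tag{13}
$$

When $\gamma=0$ we have $\nu=1$, in agreement with Cai (1999). When $\gamma=1$ we have $\nu>1$ exactly for $\alpha\in(0,1]\cup(3/2,2]$, and $\nu=3$ for $\alpha\le1$.

**Remark 4.** In the examples that give the lower bound, both $f$ and $g$ are supported in a shrinking neighborhood of $t$. The argument therefore applies unchanged on the real line, which is the setting of Theorem 4 of Cai (2002). It does not contradict the version of that theorem for uniform Hölder classes.

### 5.2. The cost of a single block length

Put

$$
h(\beta)=\frac{2\beta}{1+2\beta}\cdot\frac{2\gamma}{1+2\gamma}.
$$

**Theorem 4.** *Let $\gamma\ge1$ and let $\hat f_n$ be a single-pool rule that is locally adaptive on $\Lambda$. For all $p,q$ and every nonempty open interval $U\subset(0,1)$,*

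$$
\liminf_{n\to\infty}\ \sup_{\beta\in U}\ \{n/\Gamma_n(\beta)\}^{\rho(\beta)}R(\hat f_n,B^\beta_{p,q}(1))>0 \tag{14}
$$

*with $\Gamma_n(\beta)=\log\log n$. For a block shrinkage rule, (14) holds with $\Gamma_n(\beta)=(\log n)^{h(\beta)}$. In neither case can $\hat f_n$ attain the rate $n^{-\rho(\beta)}$ for every $\beta\in U$, even with constants that depend on $\beta$.*

Three simple rules show that these bounds are sharp and that a second block length removes the loss. Each keeps the levels with $2^j\le\log n$ and discards those with $2^j>n$. The other levels are cut into long blocks and, for rules II and III, also into short blocks. A coefficient is kept if $\|x_b\|^2>\lambda\log n$ on its long block and $\|x_b\|^2>\lambda\log\log n$ on its short block, when it has one. Otherwise it is set to zero.

In the table, $\alpha_j=((\log_2n)/(2j)-\kappa)_+$, and lengths are rounded down to powers of two.

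| Rule | Type | Long length | Short length | $\Gamma_n(\beta)$ |
|---|---|---|---|---|
| I | block shrinkage | $(\log n)^{1-h(\alpha_j)}$ | none | $(\log n)^{h(\beta)}$ |
| II | single-pool | $\log n$ | $1$ | $\log\log n$ |
| III | two block lengths | $\log n$ | $\log\log n$ | $1$ |

**Theorem 5.** *Rules I, II and III are locally adaptive on $\Lambda$. On every $B^\beta_{p,q}(M)$ with $p\ge2$ their risk is $O(\{\Gamma_n(\beta)/n\}^{\rho(\beta)})$, with $\Gamma_n$ as in the table.*

## 6. Concluding remarks

The conflict between local and global adaptation has two sources. Over pointwise Hölder classes it comes from the form of the estimator. A single-pool rule cannot tell whether the small coefficients in its pool are scattered or gathered around the point, and a second block length supplies this information. When $\omega$ grows faster than linearly, the conflict belongs to the statistical problem. A gap too short to be detected reliably can then make the function much smoother at the point.

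The classes (6) with rapidly growing $\omega$ are defined relative to the chosen wavelet, whereas $\Lambda^\alpha$ is not. We have treated only integer $\gamma$, for which the dual functions $\Psi_{jk}$ have compact support. The exact order in the boundary case of Corollary 1(iii) remains open.

## 7. Proofs

Below, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or on the function within a class. We use the following form of the change-of-measure argument of Brown and Low (1996).

**Lemma 1.** *Suppose two functions have the same coarse coefficients and have normalized wavelet coefficients $\mu$ and $\mu'$. Then every statistic $Z$ satisfies*

$$
(E_\mu|Z|)^2\le\exp(\|\mu-\mu'\|^2)\,E_{\mu'}Z^2 .
$$

*The norm may be restricted to the coordinates on which $Z$ depends.*

This is the Cauchy–Schwarz inequality, since the likelihood ratio has second moment $\exp(\|\mu-\mu'\|^2)$. All test functions below have zero coarse coefficients and only one nonzero level.

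### 7.1. Proof of Theorem 1

Write $\rho=\rho(\beta)$. First take independent random signs $\mu_{jk}=\pm1$ at the largest level with $2^{j(\beta+\kappa)}\le M\sqrt n$. Each coordinate has a fixed positive Bayes risk, so (4) gives $R(\hat f_n,B)\ge cn^{-\rho}$. We may therefore assume $\ell_n^\tau\le\log n$.

Fix $\alpha$ with $\beta<\alpha<\min(\beta+1,r-\gamma)$. For some $\varepsilon>0$, the risk at $t$ over $\mathcal C^\alpha_\omega(1,t,1/4)$ is at most $n^{-\rho-\varepsilon}$ for all $t$. Put $D=\ell_n+N$, and choose $a$, $j$ and a set $K$ as follows.

* If $p\ge2$, let $a^2=\varepsilon\log n/(4D)$. Let $j$ be the largest integer with $a2^{j(\beta+\kappa)}\le M\sqrt n$, and let $K$ be the whole level.
* If $p<2$, let $a^2=(\varepsilon/2)\log n$. Let $j$ be the largest integer with $a2^{j(\beta+\kappa)}\le M\sqrt n\,D^{1/p}$, and let $K=\{iD:\ i\ge0,\ (i+1)D\le2^j\}$.

In both cases $a\ge c$ and $2^{j(\beta+\kappa)}=n^{1/2+o(1)}$. The function $f$ with $\mu_{jk}=a$ on $K$, and all other coefficients zero, belongs to $B$.

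For $k\in K$, obtain $f_k$ from $f$ by deleting the coefficients at cyclic distance less than $D$ from $k$. Their squares sum to at most $(\varepsilon/2)\log n$.

Let $t\in I_{jk}$. Every remaining index $i$ has $2^j\operatorname{dist}(t,I_{ji})\ge\ell_n$, so the exponential factor in (6) is at least $n$. Since $\alpha+\kappa<3(\beta+\kappa)$, we have $an^{-1/2}\le n2^{-j(\alpha+\kappa)}$. Hence $f_k\in\mathcal C^\alpha_\omega(1,t,1/4)$ for every $t\in I_{jk}$. By (5),

$$
E_{f_k}\hat\mu_{jk}^2\le Cn2^{-2j\kappa}n^{-\rho-\varepsilon}=n^{-\varepsilon+o(1)}.
$$

Lemma 1 shows that $E_f|\hat\mu_{jk}|\to0$ uniformly in $k\in K$. Thus $E_f(\hat\mu_{jk}-a)^2\ge a^2/4$, and (4) gives

$$
E_f\|\hat f_n-f\|_2^2\ge c\,n^{-1}2^{2j\kappa}a^2\,2^{-j}|K| .
$$

For $p\ge2$ this has order $(a^2/n)^\rho$. For $p<2$ it has order $(a^2/n)^\rho D^{2(1-\rho)/p-1}$, and

$$
1-2(1-\rho)/p=\rho\tau . \tag{15}
$$

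Since $D\asymp\ell_n$, both cases give (10). □

### 7.2. Proof of Theorem 2 and Corollary 1

Put $A=8(\gamma+1)$ and $s_b=T_b(1)\ge1$. For a block of length $\ell$ we have $T_b(m)\ge\max(m,s_b)$ and $\binom\ell m\le e^{T_b(m)}$. Since $Ee^{z^2/4}=\sqrt2$, a union bound gives, for $v\ge12$,

$$
P\{\|z_F\|^2>vT_b(|F|)\text{ for some }F\subset b\}\le\sum_{m=1}^\ell2^{-m}e^{-(v/4-3)T_b(m)}\le e^{-(v/4-3)s_b}. \tag{16}
$$

Call $b$ *null* if $\|\mu_b\|\le1$. Taking $v=\lambda/4$, we obtain

$$
P(b\text{ is not quiet})\le e^{-As_b}\quad\text{for null }b. \tag{17}
$$

All sufficiently fine levels are null blocks. By the Borel–Cantelli lemma, $\hat f_n^\omega$ is almost surely a finite sum.

We first prove an oracle inequality for one level. Let

$$
V_j=\sum_k\min(\mu_{jk}^2,1),\qquad H_j=V_j\log(e2^j/V_j),\qquad W_j=\max_{\mathcal B}\sum_{b\in\mathcal B}\min(\|\mu_b\|^2,s_b).
$$

Here $\mathcal B$ ranges over the families of disjoint dyadic blocks at level $j$, and $H_j=0$ if $V_j=0$.

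**Lemma 2.** *The estimator $\hat f^\omega_n$ satisfies $E\|\hat\mu_j-\mu_j\|^2\le C(H_j+W_j+2^{-2j\kappa})$.*

*Proof.* Write $V_b=\sum_{k\in b}\min(\mu_{jk}^2,1)$. A non-null block has $V_b\ge1$, so at most $\min(2^j/\ell,V_j)$ blocks of length $\ell$ are non-null. Summing over $\ell$, there are at most $CH_j$ non-null blocks.

A kept coefficient has loss $z_{jk}^2$. The indices with $|\mu_{jk}|>1$ contribute at most $V_j$ to the expected loss. Every other index lies in a maximal null block $b$. By (17) and Cauchy–Schwarz, such a block contributes at most

$$
\sqrt3\,|b|e^{-As_b/2}\le\sqrt3\,|b|^{-2\kappa}.
$$

A maximal null block is either the whole level or half of a non-null block. So the kept coefficients contribute at most $C(H_j+2^{-2j\kappa})$.

A discarded coefficient has loss $\mu_{jk}^2$. Put $v_b=\max_{F}\|\mu_F\|^2/T_b(|F|)$, over nonempty $F\subset b$, and call $b$ *weak* if $v_b\le4\lambda$. If $b$ is quiet but not weak, the maximizing $F$ has $\|z_F\|^2>v_bT_b(|F|)/4$. Also $\|\mu_b\|^2\le v_b(|b|+s_b)\le2v_be^{s_b}$. Therefore (16) gives, for every block that is not weak,

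$$
\|\mu_b\|^2P(b\text{ is quiet})\le2v_be^{-(v_b/16-4)s_b}\le C.
$$

These blocks are non-null, so together they contribute at most $CH_j$.

The remaining discarded coefficients lie in the maximal weak blocks, which are disjoint. Apply the definition of weakness to $F=\{k\in b:|\mu_{jk}|>1\}$, which has $|F|\le V_b$. This gives

$$
\|\mu_b\|^2\le C\{V_b\log(e|b|/V_b)+\min(\|\mu_b\|^2,s_b)\}.
$$

By the log-sum inequality the first terms add up to at most $H_j$. The second terms add up to at most $W_j$. □

*The global bound.* Write $\rho=\rho(\beta)$ and $a_j=M\sqrt n\,2^{-j(\beta+\kappa)}$. The classes with $p>2$ are contained in those with $p=2$, so assume $p\le2$. Then $\|\mu_j\|_p^p\le2^ja_j^p$ and $V_j\le2^j\min(1,a_j^p)$. The condition $\tau>0$ says that $p(\beta+\kappa)>2\kappa$. Summing on either side of the level where $a_j\asymp1$ gives

$$
\sum_j2^{2j\gamma}(H_j+2^{-2j\kappa})\le Cn^{1-\rho}.
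$$

Next,

$$
2^{2j\gamma}W_j\le2^{2j\gamma}\|\mu_j\|^2\le M^2n2^{-2j(\beta+1/2-1/p)},
$$

and $\beta+1/2-1/p>0$. For a large constant $C_1$, the levels $j>C_1\log n$ therefore contribute $O(1)$ to $\sum_j2^{2j\gamma}W_j$. On the other levels $s_b\le C\sigma_{|b|}$.

If $p=2$, put $G=\sup_\ell\sigma_\ell/\ell$. On these levels $W_j\le C2^j\min(G,a_j^2)$, and

$$
\sum_{j\in\mathbb Z}2^{2j\kappa}\min(G,a_j^2)\le Cn^{1-\rho}G^\rho. \tag{18}
$$

If $p<2$, the inequality $\min(\|\mu_b\|^2,s)\le s^{1-p/2}\|\mu_b\|_p^p$ gives

$$
2^{2j\gamma}W_j\le C\sum_\ell2^{2j\kappa}\min(\sigma_\ell/\ell,\ \sigma_\ell^{1-p/2}a_j^p).
$$

For fixed $\ell$, the terms increase and then decrease geometrically in $j$, with the peak where $a_j^2\asymp\sigma_\ell\ell^{-2/p}$. By (15), their sum over $j$ is at most $Cn^{1-\rho}(\sigma_\ell/\ell^\tau)^\rho$. Now (3) and Lemma 2 give (11).

*The local bound.* For a local class, write $\rho=\rho(\alpha)$ and $a_j=M\sqrt n\,2^{-j(\alpha+\kappa)}$, and let $j_1$ be the first level with $a_j\le1$. Then

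$$
n^{-1/2}2^{j_1\kappa}\asymp n^{-\rho/2},\qquad 2^{(j-j_1)\kappa}\asymp a_j^{-(1-\rho)}. \tag{19}
$$

Call $k$ *active* at level $j$ if $t\in I_{jk}$. The next lemma is also used for Theorems 3 and 5.

**Lemma 3.** *Consider a VWD estimator with $\hat\mu_{jk}=c_{jk}x_{jk}$ and $0\le c_{jk}\le1$, such that $|\hat\mu_{jk}-x_{jk}|\le C\sqrt{\log n}$ whenever $2^j\le n$. Uniformly in $t$ and $f\in\mathcal C^\alpha_\omega(M,t,\delta)$,*

$$
\{E(\hat f(t)-f(t))^2\}^{1/2}\le Cn^{-\rho/2}\{(\log n)^{\rho/2}+\Sigma\},\qquad \Sigma=\sum_{j\ge j_1}2^{(j-j_1)\kappa}\pi_j,
$$

*where $\pi_j^2$ is the maximum of $E[z_{jk}^2\mathbf 1\{c_{jk}>0\}]$ over the active $k$.*

*Proof.* Since $f$ is continuous at $t$, $g(s)$ differs from a polynomial of degree at most $\gamma$ by $o(|s-t|^\gamma)$. The projection kernels reproduce this polynomial locally, so $(P_mg)^{(\gamma)}(t)\to f(t)$.

Each level has at most $N+1$ active indices. By Minkowski's inequality, the root risk is at most

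$$
Cn^{-1/2}\Big(1+\sum_j2^{j\kappa}\max_{k\text{ active}}\{E(\hat\mu_{jk}-\mu_{jk})^2\}^{1/2}\Big).
$$

Where $a_j\ge\sqrt{\log n}$, use $|\hat\mu_{jk}-\mu_{jk}|\le|z_{jk}|+C\sqrt{\log n}$. These levels contribute $O((n^{-1}\log n)^{\rho/2})$. At the other levels, use $|\hat\mu_{jk}-\mu_{jk}|\le a_j+|z_{jk}|\mathbf 1\{c_{jk}>0\}$. The terms $a_j$ contribute the same order, and by (19) the noise terms contribute at most $Cn^{-\rho/2}(1+\Sigma)$. □

Note that $\pi_j\le1$, and that $\pi_j\le2\max_{k\text{ active}}P(c_{jk}>0)^{1/4}$.

Lemma 3 applies to $\hat f_n^\omega$, since a discarded coefficient has $x_{jk}^2\le\lambda(1+2j)$. Let $j\ge j_1$ and let $k$ be active. Let $\ell$ be the largest power of two such that

$$
\ell\le\delta2^{j-1}\quad\text{and}\quad\ell a_j^2e^{2\omega(\ell-1)}\le1 .
$$

The value $\ell=1$ qualifies. By (6), the block $b$ of length $\ell$ that contains $k$ is null. By maximality, either $\ell>\delta2^{j-2}$, or

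$$
\log(e\ell)+\omega(2\ell)\ge\log(1/a_j)\ge\tfrac12(j-j_1)\log2 .
$$

In either case $s_b\ge\frac12(j-j_1)\log2-C$. The truncation of $\omega$ at $j$ does not affect this bound. The coefficient is kept only if $b$ is not quiet, so (17) gives $\pi_j\le C2^{-(\gamma+1)(j-j_1)}$. Hence $\Sigma\le C$, which proves (8) and Theorem 2.

*The corollary.* The upper bounds follow from (11). In particular, for $\omega(u)=u^\vartheta$ with $\vartheta>\tau$, the terms $\min\{\omega(2\ell),\log n\}/\ell^\tau$ decay geometrically away from $\ell\asymp(\log n)^{1/\vartheta}$. For $\vartheta=\tau$ there are $O(\log\log n)$ bounded terms followed by a geometric tail. The lower bound in (iii) is (10) with $\ell_n\asymp(\log n)^{1/\vartheta}$.

If $\omega(u)$ is not $O(u^\tau)$, there are integers $u_i\to\infty$ and numbers $K_i\to\infty$ with $\omega(u_i)\ge K_iu_i^\tau$. Let $n_i$ be the integer part of $\exp(K_iu_i^\tau)$. Then $\ell_{n_i}\le u_i$, so the last factor in (10) is unbounded. This gives necessity in (i). It also gives necessity in (ii), because $\tau$ takes every value in $(0,1]$ on the dense classes. □

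### 7.3. Proof of Theorem 3

Write $\rho=\rho(\alpha)$. By (7), if $f\in\Lambda^\alpha(M,t,\delta)$, $j\ge j_1$, and $b$ is a block of at most $\log n$ consecutive indices containing an active index, then

$$
\|\mu_b\|^2\le Ca_j^2|b|^{2\alpha'+1}. \tag{20}
$$

*Upper bound.* Lemma 3 applies, because (9) moves each coordinate by at most $\sqrt{\lambda_*L}$. We use the Chernoff bound

$$
P(\chi^2_L>uL)\le\exp\{-L(u-1-\log u)/2\},\qquad u>1,
$$

in which the exponent equals $-2\kappa L$ at $u=\lambda_*$. Fix $0<\varepsilon<1-\rho$. By continuity in $u$ and Hölder's inequality, there is $\eta_1>0$ such that

$$
\|\mu_b\|^2\le\eta_1L\quad\Longrightarrow\quad E[(1+z_{jk}^2)\mathbf 1\{c_{jk}>0\}]\le Cn^{-2\kappa+\varepsilon}\quad(k\in b). \tag{21}
$$

Only levels with $2^j\le n$ are used. So the levels at which (21) applies to all active indices contribute $O(n^{\varepsilon/2}2^{-j_1\kappa})=O(1)$ to $\Sigma$. At every other level, (20) gives $a_j^{-1}\le CL^{\alpha'}$. By (19), $\Sigma\le CL^{\alpha'(1-\rho)}$. Since $2\alpha'(1-\rho)=\rho(1+2\gamma)\alpha'/\alpha$, the upper bound follows.

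For the lower bound we need a wavelet whose derivative is not small at $t$.

**Lemma 4.** *For every large integer $m$ there is $(j,k)$ with $|j-m|\le C$ and $|\psi_{jk}^{(\gamma)}(t)|\ge c2^{j\kappa}$.*

*Proof.* Take a smooth compactly supported $X$ with $X^{(\gamma)}(0)=1$. The wavelet coefficients of $X(2^m(\cdot-t))$ are $O(2^{j/2-m})$ for $j\le m$, and $O(2^{-j/2-(j-m)(r+1)})$ for $j>m$. Differentiate its expansion $\gamma$ times at $t$ and divide by $2^{m\gamma}$. This gives

$$
1\le C2^{-m}+C\sum_j2^{-|j-m|}\,2^{-j\kappa}\max_k|\psi_{jk}^{(\gamma)}(t)| .
$$

The quantities $2^{-j\kappa}\max_k|\psi_{jk}^{(\gamma)}(t)|$ are bounded, so one of them with $j$ near $m$ is bounded below. □

*Lower bound.* For a small constant $\eta$, use Lemma 4 to choose $(j,k)$ with

$$
2^{j(\alpha+\kappa)}\asymp\eta\sqrt n\,L^{\alpha'},
$$

where the implied constants do not depend on $\eta$. Then $2^j\le n$, and the block $b$ containing $k$ has full length. Let $F=\{i\in b:|i-k|\ge L/4\}$, so that $|F|\ge L/3$. Put $\mu_{ji}=\sqrt{6\lambda_*}$ on $F$, and set all other coefficients to zero.

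The resulting $f$ vanishes within distance $(L/4-N)2^{-j}$ of $t$. Moreover,

$$
\|f^{(\lfloor\alpha\rfloor)}\|_\infty\le Cn^{-1/2}2^{j(\kappa+\lfloor\alpha\rfloor)}\le C\eta(L2^{-j})^{\alpha'}.
$$

Thus $f\in\Lambda^\alpha(M,t,\delta)$ if $\eta$ is small, and $f(t)=0$.

The vector $v=(\psi^{(\gamma)}_{ji}(t))_{i\in b}$ vanishes on $F$. Hence $\zeta=\langle x_b,v\rangle/\|v\|$ is standard normal and is independent of $x_F$ and of the data outside $b$. The block contributes $n^{-1/2}\|v\|c_b\zeta$ to $\hat f_n^{\rm B}(t)$, where $c_b$ is the factor in (9).

Since $\|\mu_F\|^2\ge2\lambda_*L$, the event $\|x_F\|^2\ge2\lambda_*L$ has probability at least $1/2$. On this event $c_b\ge1/2$. Therefore

$$
E[\hat f_n^{\rm B}(t)\,\zeta]=n^{-1/2}\|v\|\,E[c_b\zeta^2]\ge\tfrac14n^{-1/2}\|v\| .
$$

By Cauchy–Schwarz the risk is at least $cn^{-1}2^{2j\kappa}\asymp n^{-\rho}L^{2\alpha'(1-\rho)}$.

It remains to obtain the lower bound $(L/n)^\rho$. Choose $(j,k)$ from Lemma 4 with $2^{j(\alpha+\kappa)}\asymp\eta\sqrt{n/L}$, and let $\mu_{jk}=\sqrt{\eta_1L}$ be the only nonzero coefficient. Again $f\in\Lambda^\alpha(M,t,\delta)$ for small $\eta$. By (21), $E\hat\mu_{jk}\to0$, and all other estimated coefficients have mean zero by symmetry. The squared bias at $t$ is thus at least $c2^{2j\kappa}L/n\asymp(L/n)^\rho$. □

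### 7.4. Proof of Theorem 4

Suppose the supremum in (14) tends to zero along a subsequence, and work along it. Fix $\alpha\in U$, and put $\rho=\rho(\alpha)$ and $c_1=(\rho(1)-\rho)/2$. Let $c_2$ and $\varepsilon$ be small constants, chosen in that order below. Put

$$
a^2=\varepsilon\Gamma_n(\alpha),
$$

let $D$ be the integer part of $c_1a^{-2}\log n$, and let $j$ be the largest integer with

$$
a2^{j(\alpha+\kappa)}\le c_2\sqrt n\,D^\alpha .
$$

Both $a$ and $D$ tend to infinity.

*Step 1: a coefficient that is estimated well.* Define $\beta_n$ by $a2^{j(\beta_n+\kappa)}=\sqrt n$. Then $\beta_n=\alpha+O(\log\log n/\log n)$. Hence $\beta_n\in U$ and $\Gamma_n(\beta_n)/\Gamma_n(\alpha)\to1$.

Every configuration $\mu_j\in\{0,a\}^{2^j}$ belongs to $B^{\beta_n}_{p,q}(1)$, and $n2^{-2j\kappa}=a^2(n/a^2)^{\rho(\beta_n)}$. By (4), the average risk per coordinate is $o(a^2)$, uniformly over these configurations.

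Choose the configuration uniformly at random. Some index $k$ then has average risk $o(a^2)$. Write $S=S_{jk}$. With probability at least $1/4$, we have $\mu_{jk}=a$ and at least half of the entries on $S$ are zero. We can therefore fix a configuration $\mu$ with these two properties such that

$$
E_\mu(\hat\mu_{jk}-a)^2=o(a^2). \tag{22}
$$

*Step 2: its pool is large.* The zero function belongs to every $\Lambda^1(1,t,1/4)$. By (5),

$$
E_0\hat\mu_{jk}^2\le Cn2^{-2j\kappa}(n^{-1}\log n)^{\rho(1)}=n^{-2c_1+o(1)}.
$$

If $|S|<D$, then $\|\mu_{S\cup\{k\}}\|^2\le c_1\log n$. Lemma 1 would give $E_\mu|\hat\mu_{jk}|\to0$, contrary to (22). So $|S|\ge D$.

*Step 3: gathering the zeros.* Set the entries outside $S\cup\{k\}$ to zero. Then permute the entries on $S$ so that all those within cyclic distance $D/8$ of $k$ vanish. This uses at most $D/4$ of the zeros on $S$, of which there are at least $D/2$. The law of $\hat\mu_{jk}$ is unchanged, so the new configuration $\mu'$ satisfies (22).

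For a single-pool rule, obtain $\mu^0$ from $\mu'$ by setting entry $k$ to zero. By Lemma 1 and (22),

$$
E_{\mu^0}\hat\mu_{jk}^2\ge e^{-a^2}. \tag{23}
$$

For a block shrinkage rule, obtain $\mu^0$ instead by exchanging entry $k$ with a zero entry of $S$ at distance greater than $D/8$. This preserves the law of $c_{jk}$. Under $\mu'$ we have $|\hat\mu_{jk}|\ge a/2$ and $|x_{jk}|\le2a$ with probability tending to one. Hence $P(|c_{jk}|\ge1/4)\to1$ under both configurations, and

$$
E_{\mu^0}\hat\mu_{jk}^2\ge\tfrac1{16}P_{\mu^0}(|c_{jk}|\ge\tfrac14,\ |z_{jk}|\ge1)\ge\tfrac1{64}. \tag{24}
$$

*Step 4: the local constraint.* In both cases, the function $f^0$ with coefficients $\mu^0$ vanishes within distance $(D/8-N)2^{-j}$ of $I_{jk}$. Also

$$
\|f^0\|_\infty\le Can^{-1/2}2^{j\kappa}\le Cc_2(D2^{-j})^\alpha .
$$

Choose $c_2$, independently of $\varepsilon$, so that $f^0\in\Lambda^\alpha(1,t,1/4)$ for all $t\in I_{jk}$. By (5) and local adaptivity,

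$$
E_{\mu^0}\hat\mu_{jk}^2\le C(a^2D^{-2\alpha})^{1-\rho}(\log n)^\rho\le C\big\{a^2(\log n)^{-h(\alpha)}\big\}^{(1+2\alpha)(1-\rho)}. \tag{25}
$$

Here we used $\rho/(1-\rho)=\alpha/\kappa$ and $2\alpha-\alpha/\kappa=(1+2\alpha)h(\alpha)$. The constant $C$ does not depend on $\varepsilon$.

For a block shrinkage rule, the right side of (25) is $C\varepsilon^{(1+2\alpha)(1-\rho)}$. This contradicts (24) when $\varepsilon$ is small. For a single-pool rule, it is $(\log n)^{-h(\alpha)(1+2\alpha)(1-\rho)+o(1)}$, while (23) gives the lower bound $(\log n)^{-\varepsilon}$. Since $h(\alpha)>0$, this is again a contradiction for small $\varepsilon$. This proves (14).

For the last assertion, note that $\beta\mapsto R(\hat f_n,B^\beta_{p,q}(1))$ is lower semicontinuous. Indeed, truncating and slightly shrinking a function in one class puts it in all nearby classes, and the risk is lower semicontinuous in the function by Fatou's lemma. The sets

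$$
\{\beta\in U:\ n^{\rho(\beta)}R(\hat f_n,B^\beta_{p,q}(1))\le m\text{ for all }n\ge m\},\qquad m=1,2,\dots,
$$

are therefore closed in $U$. If they covered $U$, one of them would contain an interval by Baire's theorem. This contradicts (14) on a smaller interval, where $\Gamma_n(\beta)^{\rho(\beta)}\to\infty$ uniformly. □

### 7.5. Proof of Theorem 5

Let $|b|\le T$. The triangle inequality and $Ee^{z^2/4}=\sqrt2$ give

$$
P(\|x_b\|^2>\lambda T)\le2^{T/2}e^{-\lambda T/16}\le e^{-AT}\quad\text{if }\|\mu_b\|^2\le T. \tag{26}
$$

Since $\|\mu_b\|^2\le2\|x_b\|^2+2\|z_b\|^2$, we also have

$$
\|\mu_b\|^2P(\|x_b\|^2\le\lambda T)\le C\min(\|\mu_b\|^2,T). \tag{27}
$$

Let $L_j$ be the length of the long blocks. For rule I we use the following fact. At levels within $O(\log\log n)$ of $(\log_2n)/(2\beta+2\kappa)$, we have $\alpha_j=\beta+O(\log\log n/\log n)$, and so

$$
L_j\asymp(\log n)^{1-h(\beta)}. \tag{28}
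$$

*Global risk.* Put $a_j=M\sqrt n\,2^{-j(\beta+\kappa)}$, so that $\|\mu_j\|^2\le2^ja_j^2$. The levels with $2^j\le\log n$ or $2^j>n$ contribute $O(n^{-\rho(\beta)})$ to (3).

At the other levels, (27) bounds the loss from discarded coefficients. By (26), the noise kept in a long block has expected squared norm at most $C|b|n^{-A/2}$ if $\|\mu_b\|^2\le\log n$. Otherwise it is at most $|b|\le\min(\|\mu_b\|^2,\log n)$. Hence

$$
E\|\hat\mu_j-\mu_j\|^2\le C2^j\{\min(G_j,a_j^2)+n^{-A/2}\},
$$

where $G_j$ equals $(\log n)/L_j$, $\log\log n$ and $1$ for rules I, II and III respectively. The terms $n^{-A/2}$ are negligible in (3). For rules II and III, (18) finishes the proof.

For rule I, use (28) and (18) within $C_2\log\log n$ levels of the level where $a_j\asymp1$. Use $G_j\le\log n$ below this range, and the bound $a_j^2$ above it. For large $C_2$, the two outer ranges contribute $O(n^{-\rho(\beta)})$.

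*Local risk.* Return to the notation of Lemma 3, which applies to all three rules. We must show that $\Sigma\le C(\log n)^{\rho/2}$.

By (26), the levels at which every long block containing an active index has $\|\mu_b\|^2\le\log n$ contribute $O(n^{\kappa-A/4})=O(1)$. At each remaining level $j\ge j_1$, (20) and $\alpha'\le\alpha$ give

$$
a_j^{-2}\le CL_j^{2\alpha+1}/\log n\le C(\log n)^{2\alpha}. \tag{29}
$$

In particular $j-j_1=O(\log\log n)$.

For rule I, (28) with $\beta=\alpha$ improves (29) to $a_j^{-2}\le C(\log n)^{\alpha/\kappa}$. By (19), these levels contribute at most $C(\log n)^{\rho/2}$.

For rules II and III, first consider the remaining levels at which every short block containing an active index has $\|\mu_b\|^2\le\log\log n$. There (26) gives $\pi_j\le2(\log n)^{-A/4}$. By (19) and (29), they contribute $O((\log n)^{\kappa-A/4})=O(1)$. At all other levels, (20) gives $a_j^{-1}\le C(\log\log n)^\alpha$, so they contribute $O((\log\log n)^\kappa)$. Thus $\Sigma\le C(\log n)^{\rho/2}$ for these rules as well. □
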